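\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\widehat{T}}
\newcommand{\norm}[1]{\|#1\|}
\setlist[enumerate]{label=\rm(\roman*)}

\title{Minty's theorem for monotone vector fields in separable complete $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of monotone vector fields in complete $\CAT(0)$ spaces, due to Chaipunya, Kohsaka and Kumam \cite{CKK}, takes a surjectivity condition as its standing hypothesis. In this paper, we prove that in every separable complete $\CAT(0)$ space, a maximally monotone vector field with closed convex domain satisfies this condition. The space need not be locally compact, smooth or finite dimensional, and the vector field need not be locally bounded. The main step is to show that monotonicity forces the support functions of the vector field to be convex, even on singular tangent spaces. As a consequence, every densely defined monotone vector field on a proper $\CAT(0)$ space with the geodesic extension property generates a nonexpansive semigroup. Examples show that neither separability nor the assumption on the domain can be dropped. These results answer a question of Pischke \cite[Question 4.2]{Pischke} and the first open question of \cite{CKK}.

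\medskip
\noindent{\bf Keywords:} Monotone vector field, Minty's theorem, Surjectivity condition, Barycenter, Nonexpansive semigroup, $\CAT(0)$ space.

\noindent{\bf 2020 MSC:} 47H05, 47H20, 49J40, 53C23.
\end{abstract}

\section{Introduction}

In 1962, Minty \cite{Minty} proved that the resolvents of a maximally monotone operator on a Hilbert space are defined everywhere. This is the existence theorem behind nonlinear semigroups and the proximal point algorithm. In complete $\CAT(0)$ spaces, Jost \cite{Jost} and Mayer \cite{Mayer} obtained resolvents of convex functions by minimization. Chaipunya, Kohsaka and Kumam \cite{CKK} went beyond the variational case by defining monotone vector fields through tangent spaces, and they proved a generation theorem for them. Since there is no longer a function to minimize, they assumed the existence of resolvents, under the name of the \emph{surjectivity condition}. The same assumption underlies the later work on proximal methods \cite{CK} and on random vector fields \cite{Pischke}.

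Question Q1 of \cite{CKK} asks whether maximal monotonicity implies the surjectivity condition. Pischke \cite[Question 4.2]{Pischke} asks the same for vector fields that are defined everywhere. For such vector fields, the answer is affirmative on finite dimensional Hadamard manifolds, by the work of Li et al. \cite{LLM,LLMW}. The closest earlier results are due to Chaipunya \cite{Chaipunya}. He treats the union of three rays, and also everywhere defined vector fields on proper spaces whose tangent cones are all flat and whose half-spaces are convex. He leaves the general case open.

In this paper, we prove that \emph{in a separable complete $\CAT(0)$ space, every maximally monotone vector field with closed convex domain satisfies the surjectivity condition} (Theorem \ref{thm:main}). This removes the flatness and half-space assumptions from \cite[Theorem 4.10]{Chaipunya}, and it replaces properness by separability. It applies, for instance, to locally finite Euclidean buildings and cube complexes, to separable Hilbert manifolds which are $\CAT(0)$, and to spaces of $L^2$ maps from $[0,1]$ into these. If the space is proper and has the geodesic extension property, a dense domain suffices (Theorem \ref{thm:dense}). We also show that Q1 has a negative answer for unrestricted domains, and that Pischke's question has a negative answer without separability (Theorem \ref{thm:examples}).

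There are two difficulties. The first is that monotonicity involves only two points, while existence proofs in the style of Debrunner and Flor \cite{DF} need an inequality for weighted families of points. In a Hilbert space one passes from the former to the latter by linearity, but in a singular tangent space the available inequality has the wrong direction. We show that the tangent product is almost linear at generic barycenters near any given point, and we use Baire's theorem to carry this information back to the point itself. The second difficulty is that the sets to be intersected need be neither convex nor compact. We add further constraints which force the approximate solutions to converge strongly.

Several tools are borrowed. The KKM lemma is used for this problem in \cite{Chaipunya}. Simplices of barycenters come from Kleiner \cite{Kleiner}, and the generic Euclidean behavior of locally compact, geodesically complete spaces is studied by Lytchak and Nagano \cite{LN}. We use Baire's theorem in the manner of the classical proof of the Looman--Menchoff theorem. The additional constraints are suggested by Kobayashi's tangency condition \cite{Kobayashi}.

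Section 2 fixes notation and recalls standard facts. Section 3 contains the generic linearity results. In Section 4, we introduce support functions and prove their convexity. The surjectivity theorem and its consequences are proved in Section 5, and the counterexamples are given in Section 6.

\section{Preliminaries}

Throughout, $(H,\rho)$ is a complete $\CAT(0)$ space; see \cite{Bacak,BH}. We write $\gamma_{x,y}:[0,1]\to H$ for the geodesic from $x$ to $y$. It depends continuously on $x$ and $y$, and it satisfies
\[
\rho^2(p,\gamma_{x,y}(t))\le(1-t)\rho^2(p,x)+t\rho^2(p,y)-t(1-t)\rho^2(x,y).\tag{CN}\label{CN}
\]
The metric is jointly convex, and finite products of complete $\CAT(0)$ spaces are again complete $\CAT(0)$ spaces. We call $H$ \emph{proper} if its closed balls are compact. It has the \emph{geodesic extension property} if every geodesic segment lies on a geodesic line.

Let $\sigma>0$. A function $f$ is \emph{$\sigma$-convex} if $t\mapsto f(\gamma_{x,y}(t))-\frac\sigma2t^2\rho^2(x,y)$ is convex for all $x,y$. A continuous $\sigma$-convex function on a complete $\CAT(0)$ space has a unique minimizer $b$, and
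\begin{equation}\label{eq:strong}
f(y)\ge f(b)+\tfrac{\sigma}{2}\rho^2(y,b)\quad\text{for all } y.
\end{equation}

\begin{lem}[KKM lemma \cite{KKM}]\label{lem:KKM}
Let $\Sigma$ be the simplex of probability vectors on a finite set $I$, and let $F_e\subset\Sigma$ be closed for $e\in I$. If each $\alpha\in\Sigma$ lies in some $F_e$ with $\alpha_e>0$, then $\bigcap_{e\in I}F_e\neq\varnothing$.
\end{lem}

\subsection{Tangent spaces}

As in \cite{CKK}, the tangent space $(T_pH,d_p)$ is the Euclidean cone over the set of directions of geodesics issuing from $p$. Its apex is $0_p$, and we put $\norm{u}:=d_p(0_p,u)$ and
\[
g_p(u,v):=\tfrac12\left[\norm{u}^2+\norm{v}^2-d_p^2(u,v)\right].
\]
We write $\log_px$ for the vector of length $\rho(p,x)$ in the direction of $\gamma_{p,x}$. Every element of $T_pH$ has the form $t\log_px$ with $t\ge0$.

The completion $\hT_pH$ is a complete $\CAT(0)$ space \cite[Theorem II.3.19]{BH}. Any two vectors $u,v\in\hT_pH$ span a convex subcone which is isometric to a convex cone in the Euclidean plane, and on this subcone $g_p$ is the inner product. We define $u+v$ inside this subcone. Thus $t\mapsto(1-t)u+tv$ is the geodesic from $u$ to $v$, and $u+v$ is continuous in $(u,v)$. Since $g_p(\xi,v)=\lim_{t\to\infty}\norm{\xi}\,[\,t\norm{\xi}-d_p(t\xi,v)\,]$, the function $g_p(\xi,\cdot)$ is concave and $\norm{\xi}$-Lipschitz. In particular,
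\begin{equation}\label{eq:super}
g_p(\xi,u)+g_p(\xi,v)\le g_p(\xi,u+v).
\end{equation}
At singular points, this inequality can be strict.

The mapping $\log_p$ is nonexpansive; equivalently, $2g_p(\log_px,\log_pq)\ge\rho^2(p,x)+\rho^2(p,q)-\rho^2(x,q)$. Together with the Lipschitz property above, this gives
\begin{align}
g_p(\log_px,\log_pq)&\ge\rho(p,q)\left[\rho(p,q)-\rho(x,q)\right],\label{eq:lower}\\
g_p(\log_px,\log_pq)+g_q(\log_qx,\log_qp)&\ge\rho^2(p,q).\label{eq:two}
\end{align}
The First Variation Formula and the convexity of $\rho^2(x,\cdot)$ yield
\begin{equation}\label{eq:FV}
g_p(\log_px,\log_pq)=\lim_{t\to0^+}\frac{\rho^2(x,p)-\rho^2(x,\gamma_{p,q}(t))}{2t}\ \ge\ \frac{\rho^2(x,p)-\rho^2(x,q)}{2},
\end{equation}
where the limit is also the supremum over $t\in(0,1]$. Hence $g_p(\log_px,\log_pq)$ is lower semicontinuous in $(p,x,q)$.

\subsection{Barycenters}

The \emph{barycenter} of $q_1,\dots,q_k\in H$ with weights $a_1,\dots,a_k>0$ is the minimizer of the function $\frac12\sum_ia_i\rho^2(q_i,\cdot)$, which is $(\sum_ia_i)$-convex. Since metric projections are nonexpansive, the barycenter lies in every closed convex set containing the $q_i$. The second part of the next lemma is a form of Jensen's inequality \cite{Sturm}.

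\begin{lem}\label{lem:bar}
Let $b$ be the barycenter of $q_1,\dots,q_k$ with weights $a_1,\dots,a_k$.
\begin{enumerate}
\item $\sum_ia_ig_b(\xi,\log_bq_i)\le0$ for all $\xi\in\hT_bH$.
\item If $\omega:\hT_bH\to(-\infty,+\infty]$ is convex and lower semicontinuous with $\omega(0_b)=0$, then $\sum_ia_i\omega(\log_bq_i)\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
Assertion (i) follows from \eqref{eq:FV}, the minimality of $b$, and density. Put $v_i:=\log_bq_i$. By (i), we have $\sum_ia_id_b^2(\xi,v_i)\ge\sum_ia_i\norm{v_i}^2$ for all $\xi$, so $0_b$ is the barycenter of the $v_i$. For (ii), we may assume that all $\omega(v_i)$ are finite. The barycenter of the points $(v_i,\omega(v_i))$ in $\hT_bH\times\R$ is $(0_b,\sum_ia_i\omega(v_i)/\sum_ia_i)$, and it lies in the closed convex epigraph of $\omega$.
\end{proof}

\subsection{Monotone vector fields}

A \emph{vector field} $A$ assigns a set $Ap\subset T_pH$ to each $p\in H$. Its domain and graph are $\dom A:=\{p\mid Ap\neq\varnothing\}$ and $\gr(A):=\{(p,\eta)\mid\eta\in Ap\}$.

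\begin{dfn}[\cite{CKK}]
Two pairs $(p,\eta)$ and $(q,\nu)$, with $\eta\in T_pH$ and $\nu\in T_qH$, are \emph{monotonically related} if
\[
g_p(\eta,\log_pq)+g_q(\nu,\log_qp)\le0.
\]
A vector field $A$ is \emph{monotone} if any two elements of $\gr(A)$ are so related. It is \emph{maximally monotone} if, in addition, it has no proper monotone extension. It satisfies the \emph{surjectivity condition} if for all $x\in H$ and $\lambda>0$, there is $z\in H$ with $\lambda^{-1}\log_zx\in Az$.
\end{dfn}

\begin{prop}[{\cite[Propositions 3.4, 3.5 and 4.3]{CKK}}]\label{prop:CKK}
Let $A$ be monotone and satisfy the surjectivity condition. Then $A$ is maximally monotone, the point $z=:J_\lambda x$ above is unique, and the resolvent $J_\lambda:H\to H$ is nonexpansive.
\end{prop}

By Zorn's lemma, every monotone vector field has a maximally monotone extension.

\section{Linearity at generic points}

In this section and the next, $H$ is separable and $D\subset H$ is a countable dense set. We show that \eqref{eq:super} can be reversed at generic points of a geodesic, and approximately reversed at generic barycenters of three points.

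\begin{lem}\label{lem:geod}
Let $p,q\in H$. For all but countably many $\theta\in(0,1)$, the point $m:=\gamma_{p,q}(\theta)$ satisfies
\[
\theta^{-1}g_m(\xi,\log_mp)+(1-\theta)^{-1}g_m(\xi,\log_mq)=0\quad(\forall\xi\in\hT_mH).
\]
\end{lem}
\begin{proof}
Outside a countable set of parameters $\theta$, all the convex functions $\rho^2(w,\gamma_{p,q}(\cdot))$ with $w\in D$ are differentiable. By \eqref{eq:FV}, the equality of their one-sided derivatives is the asserted identity for $\xi=\log_mw$. The nonnegative multiples of these vectors are dense in $\hT_mH$.
\end{proof}

\begin{prop}\label{prop:generic}
Let $z,q_1,q_2\in H$ and $a\in(0,\infty)^2$. There are weights $a^n\to a$ in $(0,\infty)^2$ and positive numbers $\eps_n\to0$, $\delta_n\to0$ with the following property. Let $y_n$ be the barycenter of $z,q_1,q_2$ with weights $\eps_n^{-1},a^n_1,a^n_2$, and put
\[
u_n:=\eps_n^{-1}\log_{y_n}z,\qquad v_{i,n}:=a^n_i\log_{y_n}q_i,\qquad v_n:=v_{1,n}+v_{2,n}.
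\]
Then:
\begin{enumerate}
\item $\eps_n^{-1}\log_zy_n\to a_1\log_zq_1+a_2\log_zq_2$, and in particular $y_n\to z$.
\item $g_{y_n}(\xi,u_n)+g_{y_n}(\xi,v_{1,n})+g_{y_n}(\xi,v_{2,n})\ge-\delta_n\norm{\xi}$ for all $\xi\in\hT_{y_n}H$.
\item $\norm{u_n+v_n}\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $q_0:=z$ and $\eta_i:=\log_zq_i$. We may assume that $q_0,q_1,q_2\in D$. Given $\eps\in(0,1)$, put $m_0:=1$ and $m_1=m_2:=\eps$. For $\alpha=(\alpha_0,\alpha_1,\alpha_2)\in(0,\infty)^3$, let $F(\alpha)$ be the minimizer of
\[
f_\alpha:=\frac12\sum_{i=0}^2\alpha_im_i\rho^2(q_i,\cdot).
\]
This function is $\sigma$-convex with $\sigma:=\alpha_0+\eps(\alpha_1+\alpha_2)$. We suppress the dependence on $\eps$.

\smallskip
\emph{Step 1: The limit of $F$ as $\eps\to0$.} Put $\bar u:=\alpha_0^{-1}(\alpha_1\eta_1+\alpha_2\eta_2)$, $u:=\eps^{-1}\log_zF(\alpha)$, and
\[
\varphi_0(\alpha):=\frac{\norm{u}^2}{2},\qquad\varphi_i(\alpha):=\frac{\rho^2(q_i,F(\alpha))-\rho^2(q_i,z)}{2\eps}\quad(i=1,2).
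\]
By \eqref{eq:FV}, we have $\varphi_i+g_z(\eta_i,u)\ge0$ for $i=1,2$. By \eqref{eq:super},
\begin{equation}\label{eq:min}
\frac{f_\alpha(F(\alpha))-f_\alpha(z)}{\eps^2}=\sum_{i=0}^2\alpha_i\varphi_i\ge\frac{\alpha_0}{2}\left[d_z^2(u,\bar u)-\norm{\bar u}^2\right]+\sum_{i=1}^2\alpha_i\left[\varphi_i+g_z(\eta_i,u)\right].
\end{equation}
The left hand side is nonpositive, so $\norm{u}\le2\norm{\bar u}$. Hence the $\varphi_i$ are locally bounded in $\alpha$, uniformly in $\eps$.

Let $\xi=s\log_zw\in T_zH$. Comparing $F(\alpha)$ with $\gamma_{z,w}(\eps s)$ and using \eqref{eq:FV}, we see that the upper limit of the left hand side of \eqref{eq:min} is at most $\frac{\alpha_0}{2}\norm{\xi}^2-\sum_{i=1}^2\alpha_ig_z(\eta_i,\xi)$. As $\xi\to\bar u$, this bound tends to $-\frac{\alpha_0}{2}\norm{\bar u}^2$. Therefore, for each $\alpha$,
\begin{equation}\label{eq:limits}
u\to\bar u,\qquad\varphi_0\to\tfrac12\norm{\bar u}^2,\qquad\varphi_i\to-g_z(\eta_i,\bar u)\quad(i=1,2).
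\end{equation}

\smallskip
\emph{Step 2: Differentiation in the weights.} Fix $\eps$. Let $e_0,e_1,e_2$ be the coordinate vectors, let $h>0$, and put $y:=F(\alpha)$ and $y':=F(\alpha+he_i)$. Adding the inequalities \eqref{eq:strong} for $f_\alpha$ and $f_{\alpha+he_i}$, and using \eqref{eq:FV}, we get
\[
\sigma\rho^2(y,y')\le\frac{hm_i}{2}\left[\rho^2(q_i,y)-\rho^2(q_i,y')\right]\le hm_i\,g_y(\log_yq_i,\log_yy').
\]
It follows that $F$ is locally Lipschitz. It also follows that $\zeta_i(h):=\frac{\sigma}{hm_i}\log_yy'$ satisfies $\norm{\zeta_i(h)}^2\le g_y(\log_yq_i,\zeta_i(h))$, whence
\begin{equation}\label{eq:zeta}
d_y^2(\zeta_i(h),\log_yq_i)\le\rho^2(y,q_i)-g_y(\log_yq_i,\zeta_i(h)).
\end{equation}

Put $k_w:=\frac12\rho^2(w,F(\cdot))$. By Rademacher's theorem, at almost every $\alpha$, all the functions $k_w$ with $w\in D$ are differentiable. At such a point, \eqref{eq:FV} gives
\begin{equation}\label{eq:diff}
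\liminf_{h\to0^+}g_y(\log_yw,\zeta_i(h))\ge-\frac{\sigma}{m_i}\partial_ik_w\quad(\forall w\in D).
\end{equation}
Taking $w=q_i$ and using \eqref{eq:zeta}, we obtain
\[
0\le\limsup_{h\to0^+}d_y^2(\zeta_i(h),\log_yq_i)\le\Delta_i:=2k_{q_i}+\frac{\sigma}{m_i}\partial_ik_{q_i}.
\]
So \eqref{eq:diff} implies $g_y(\log_yw,\log_yq_i)\ge-\frac{\sigma}{m_i}\partial_ik_w-\rho(y,w)\sqrt{\Delta_i}$. We multiply this by $\alpha_im_i/(\alpha_0\eps)$ and sum over $i$. Since $F(t\alpha)=F(\alpha)$ for $t>0$, we have $\sum_i\alpha_i\partial_ik_w=0$, and the derivatives cancel. By density, every $\xi\in\hT_yH$ satisfies
\begin{equation}\label{eq:almost}
g_y(\xi,\eps^{-1}\log_yz)+\sum_{i=1}^2\frac{\alpha_i}{\alpha_0}g_y(\xi,\log_yq_i)\ge-\norm{\xi}\left[\frac{\sqrt{\Delta_0}}{\eps}+\sum_{i=1}^2\frac{\alpha_i}{\alpha_0}\sqrt{\Delta_i}\right].
\end{equation}

\smallskip
\emph{Step 3: The errors vanish.} In the notation of Step 1,
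\[
\eps^{-2}\Delta_0=2\varphi_0+\sigma\partial_0\varphi_0,\qquad\Delta_i=\norm{\eta_i}^2+2\eps\varphi_i+\sigma\partial_i\varphi_i\quad(i=1,2).
\]
By \eqref{eq:limits} and dominated convergence, these functions converge, in the sense of distributions on $(0,\infty)^3$, to
\[
\norm{\bar u}^2+\tfrac{\alpha_0}{2}\partial_0\norm{\bar u}^2=0\qquad\text{and}\qquad\norm{\eta_i}^2-\alpha_0\partial_i\,g_z(\eta_i,\bar u)=0,
\]
respectively. Being nonnegative, they converge to zero in $L^1_{\rm loc}$, and hence almost everywhere along some sequence $\eps_n\to0$. In view of \eqref{eq:limits} and \eqref{eq:almost}, for almost every $\alpha$, assertions (i) and (ii) hold with $a^n=a=(\alpha_1/\alpha_0,\alpha_2/\alpha_0)$. These pairs are dense in $(0,\infty)^2$, so a diagonal argument gives (i) and (ii) for every $a$.

It remains to prove (iii). Denote the left hand side of (ii) by $L(\xi)$. We have $L\le0$ by Lemma \ref{lem:bar}(i). Since $g_{y_n}$ is an inner product on the subcone spanned by $v_{1,n}$ and $v_{2,n}$, expanding gives
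\[
\norm{u_n+v_n}^2=2L(v_n)+L(u_n)-L(v_{1,n})-L(v_{2,n})\le\delta_n\left(\norm{v_{1,n}}+\norm{v_{2,n}}\right)\to0.\qedhere
\]
\end{proof}

\section{Support functions of a monotone vector field}

In this section, $A$ is a monotone vector field on the separable space $H$, and $C:=\dom A$ is nonempty, closed and convex.

\begin{dfn}
The \emph{support function} of $A$ at $y\in C$ is the largest lower semicontinuous function $\omega_y:\hT_yH\to[-\infty,+\infty]$ such that
\begin{equation}\label{eq:omega}
\omega_y(s\log_yq)\le-s\,g_q(\nu,\log_qy)\quad(\forall s\ge0,\ \forall(q,\nu)\in\gr(A)).
\end{equation}
\end{dfn}

Equivalently, $\omega_y(v)$ is the smallest lower limit of $-s_kg_{q_k}(\nu_k,\log_{q_k}y)$ over all sequences with $s_k\ge0$, $(q_k,\nu_k)\in\gr(A)$ and $s_k\log_yq_k\to v$. It equals $+\infty$ if there is no such sequence.

\begin{prop}\label{prop:omega}
The following assertions hold for $y,q\in C$.
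\begin{enumerate}
\item $\omega_y$ is positively homogeneous, and $\omega_y\ge g_y(\xi,\cdot)$ for every $\xi\in Ay$. In particular, $\omega_y(0_y)=0$ and $\omega_y(\log_yq)$ is finite.
\item $\omega_y(\log_yq)+\omega_q(\log_qy)\le0$.
\item For $t\ge0$, $w\in H$ and $\kappa>0$, the set
\[
C(t,w,\kappa):=\{y\in C\mid\omega_y\ge g_y(t\log_yw,\cdot)-\kappa\norm{\cdot}\}
\]
is closed. For fixed $\kappa$, the sets with $t\in\N$ and $w\in D$ cover $C$. For fixed $w$, the sets with $t=0$ and $\kappa\in\N$ also cover $C$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Homogeneity is clear from the definition. By monotonicity, the continuous function $g_y(\xi,\cdot)$ satisfies \eqref{eq:omega}.

(ii) Choose $m=\gamma_{y,q}(\theta)$ as in Lemma \ref{lem:geod}. Since $m\in C$, there is $\xi\in Am$. By \eqref{eq:omega}, the sum in (ii) is at most $-\theta^{-1}g_m(\xi,\log_my)-(1-\theta)^{-1}g_m(\xi,\log_mq)=0$.

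(iii) A point $y\in C$ lies in $C(t,w,\kappa)$ if and only if
\[
t\,g_y(\log_yw,\log_yq)-\kappa\rho(y,q)+g_q(\nu,\log_qy)\le0\quad(\forall(q,\nu)\in\gr(A)).
\]
The left hand side is lower semicontinuous in $y$, so the set is closed. Both covering statements follow from (i), because the vectors $t\log_yw$ with $t\in\N$ and $w\in D$ are dense in $\hT_yH$.
\end{proof}

The next theorem is the main step of the paper.

\begin{thm}\label{thm:convex}
The support function $\omega_y$ is convex for every $y\in C$.
\end{thm}
\begin{proof}
Suppose that the set $E_0:=\{y\in C\mid\omega_y\text{ is not convex}\}$ is nonempty, and let $E$ be its closure. By Proposition \ref{prop:omega}(iii) and Baire's theorem in $E$, there are an open ball $U$ meeting $E$ and a number $M>0$ such that
\begin{equation}\label{eq:slope}
\omega_y\ge-M\norm{\cdot}\quad(\forall y\in U\cap E).
\end{equation}
We shall show that $\omega_y$ is convex for all $y\in U\cap E$. This is a contradiction, since $U$ meets $E_0$.

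Fix $(q_1,\nu_1),(q_2,\nu_2)\in\gr(A)$ and $c>0$. For $y\in C$ and $a\in[0,\infty)^2$, put
\[
v(y,a):=a_1\log_yq_1+a_2\log_yq_2,\qquad r(y,a):=-\sum_{i=1}^2a_i\,g_{q_i}(\nu_i,\log_{q_i}y).
\]
The function $r$ is continuous. We call a pair $(z,a)\in(U\cap E)\times(0,1)^2$ \emph{bad} if
\[
\omega_z(v(z,a))>r(z,a)+c.
\]
For each bad pair, we fix sequences as in Proposition \ref{prop:generic}. Then $y_n\in C$, $v_n=v(y_n,a^n)$, and both $\norm{u_n}$ and $\norm{v_n}$ tend to $\norm{v(z,a)}$. Proposition \ref{prop:omega}(ii) gives $\omega_{y_n}(u_n)\le-\omega_z(\eps_n^{-1}\log_zy_n)$. Since $\omega_z$ is lower semicontinuous,
\begin{equation}\label{eq:back}
\limsup_{n\to\infty}\omega_{y_n}(u_n)\le-\omega_z(v(z,a)).
\end{equation}
By \eqref{eq:omega}, it follows that for all large $n$,
\begin{equation}\label{eq:violate}
\omega_{y_n}(u_n)+\omega_{y_n}(v_{1,n})+\omega_{y_n}(v_{2,n})\le\omega_{y_n}(u_n)+r(y_n,a^n)<-c.
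\end{equation}
Lemma \ref{lem:bar}(ii) then shows that $\omega_{y_n}$ is not convex. Thus $(y_n,a^n)\in(U\cap E)\times(0,1)^2$ for all large $n$.

We call a set $P$ of bad pairs \emph{persistent} if $(z,a)\in P$ implies $(y_n,a^n)\in P$ for all large $n$.

\smallskip
\emph{Step 1: Every persistent set is empty.} Suppose that $P$ is nonempty and persistent, and let $Z$ be the closure of its projection to $C$. Choose $R>0$ with $\rho(\cdot,q_i)\le R$ on $U$ for $i=1,2$, and put $\kappa:=c/(5R)$. By Baire's theorem in $Z$, there are an open set $V$, a number $t\in\N$ and a point $w\in D$ with $\varnothing\neq V\cap Z\subset C(t,w,\kappa)$.

Take $(z,a)\in P$ with $z\in V$. For large $n$, we have $y_n\in V\cap Z$. By Proposition \ref{prop:generic}(ii) with $\xi=t\log_{y_n}w$, the left hand side of \eqref{eq:violate} is at least
\[
-\delta_n\,t\rho(y_n,w)-\kappa\left(\norm{u_n}+\norm{v_{1,n}}+\norm{v_{2,n}}\right).
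\]
The lower limit of this expression is at least $-4R\kappa>-c$, which contradicts \eqref{eq:violate}.

\smallskip
\emph{Step 2: An inequality for two vectors.} Consider
\[
P:=\{(z,a)\in(U\cap E)\times(0,1)^2\mid-M\norm{v(z,a)}>r(z,a)+c\}.
\]
Its elements are bad by \eqref{eq:slope}. It is persistent because $\norm{v(y_n,a^n)}\to\norm{v(z,a)}$ and $r(y_n,a^n)\to r(z,a)$. Hence it is empty.

This holds for every $c>0$ and every choice of $(q_i,\nu_i)$. By homogeneity and continuity in $a$, we get $r(y,a)\ge-M\norm{v(y,a)}$ for all $y\in U\cap E$ and $a\in[0,\infty)^2$. The sequential description of $\omega_y$ and the continuity of addition now give
\begin{equation}\label{eq:pair}
\omega_y(u)+\omega_y(v)\ge-M\norm{u+v}\quad(\forall y\in U\cap E,\ \forall u,v\in\hT_yH).
\end{equation}

\smallskip
\emph{Step 3: There are no bad pairs.} Let $(z,a)$ be bad. Apply \eqref{eq:pair} at $y_n$ to the vectors $u_n$ and $v_n$. By Proposition \ref{prop:generic}(iii) and \eqref{eq:back},
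\[
\liminf_{n\to\infty}\omega_{y_n}(v_n)\ge\omega_z(v(z,a))>r(z,a)+c.
\]
So $(y_n,a^n)$ is bad for all large $n$. The set of all bad pairs is therefore persistent, and it is empty by Step 1.

Again, $c$ and $(q_i,\nu_i)$ were arbitrary. By homogeneity and lower semicontinuity, we obtain $\omega_y(v(y,a))\le r(y,a)$ for all $y\in U\cap E$ and $a\in[0,\infty)^2$. Passing to limits in the sequential description of $\omega_y$, we find $\omega_y(u+v)\le\omega_y(u)+\omega_y(v)$ for all $u,v\in\hT_yH$. Since $\omega_y$ is positively homogeneous, it is convex.
\end{proof}

\section{The surjectivity theorem}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $H$ be a separable complete $\CAT(0)$ space, and let $A$ be a monotone vector field whose domain $C$ is nonempty, closed and convex. Let $\bar A$ be the vector field whose graph consists of all pairs $(y,\eta)$, with $y\in C$ and $\eta\in T_yH$, that are monotonically related to every element of $\gr(A)$. Then $\bar A$ is monotone and satisfies the surjectivity condition. It is the only extension of $A$ with domain $C$ that has these two properties.

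In particular, $A$ is maximally monotone if and only if it satisfies the surjectivity condition.
\end{thm}
\begin{proof}
We have $\eta\in\bar Ay$ if and only if $g_y(\eta,\cdot)\le\omega_y$. So $\bar A$ is monotone by Proposition \ref{prop:omega}(ii), and it contains every monotone extension of $A$ with domain $C$. In view of Proposition \ref{prop:CKK}, all the assertions follow once we prove the surjectivity condition for $\bar A$.

Fix $x\in H$ and $\lambda>0$. For $y,q\in C$ and $\nu\in Aq$, put
\begin{align*}
\Phi(y,q)&:=\lambda\,\omega_y(\log_yq)-g_y(\log_yx,\log_yq),\\
\Psi_{q,\nu}(y)&:=-\lambda\,g_q(\nu,\log_qy)-g_y(\log_yx,\log_yq).
\end{align*}
The function $\Psi_{q,\nu}$ is upper semicontinuous. By \eqref{eq:omega}, Proposition \ref{prop:omega}(ii) and \eqref{eq:two},
\begin{equation}\label{eq:Phi}
\Phi(y,q)\le\Psi_{q,\nu}(y),\qquad\Phi(y,q)+\Phi(q,y)\le-\rho^2(y,q).
\end{equation}
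If $b$ is the barycenter of points $q_i\in C$ with weights $a_i$, then Theorem \ref{thm:convex} and Lemma \ref{lem:bar} give
\begin{equation}\label{eq:Jensen}
\sum_ia_i\left[\Phi(b,q_i)-g_b(\xi,\log_bq_i)\right]\ge0\quad(\forall\xi\in T_bH).
\end{equation}

We need a point $z\in C$ with $\Psi_{q,\nu}(z)\ge0$ for all $(q,\nu)\in\gr(A)$. Suppose that there is none. Since $\Psi_{y,\nu}(y)=0$, the number
\[
s(y):=\sup\left\{-\frac{\Psi_{q,\nu}(y)}{\rho(y,q)}\;\middle|\;(q,\nu)\in\gr(A),\ q\neq y\right\}
\]
is then positive for every $y\in C$. It is finite, because $s(y)\le\lambda\norm{\xi}+\rho(x,y)$ for $\xi\in Ay$. The definition of $\omega_y$ yields $\lambda\omega_y\ge g_y(\log_yx,\cdot)-s(y)\norm{\cdot}$. Hence $\Phi(y,p)\ge-s(y)\rho(y,p)$, and \eqref{eq:Phi} gives
\begin{equation}\label{eq:s}
\Phi(p,y)\le s(y)\rho(p,y)\quad(\forall p,y\in C).
\end{equation}

\smallskip
\emph{Step 1: Two families of constraints.} Given $y\in C$ and $\eps\in(0,1)$, write $s:=s(y)$ and choose $(q,\nu)\in\gr(A)$ with $\Psi_{q,\nu}(y)<-(1-\eps)s\rho(y,q)$. By upper semicontinuity, there is $\tau\in(0,1]$ such that $2\tau s<\rho(y,q)$ and
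\begin{equation}\label{eq:tau}
\Psi_{q,\nu}(p)\le-(1-\eps)s\rho(p,q)\quad\text{whenever }p\in C\text{ and }\rho(p,y)\le2\tau s.
\end{equation}
Let $y^+$ be the point of $\gamma_{y,q}$ at distance $\tau s$ from $y$. We fix such data $q,\nu,\tau,y^+$ for each pair $(y,\eps)$.

For $\delta>0$, consider the closed subsets of $C$ given by
\begin{align}
&\{z\in C\mid\Psi_{q,\nu}(z)\ge-\delta\}&&((q,\nu)\in\gr(A)),\label{eq:set1}\\
&\left\{z\in C\;\middle|\;\rho(z,y^+)\le\frac{\rho(z,y)}{1+\tau}+\sqrt{2\eps}\,\tau s(y)+\delta\right\}&&((y,\eps)\in C\times(0,1)).\label{eq:set2}
\end{align}
We claim that all these sets together have the finite intersection property.

\smallskip
\emph{Step 2: A finite system.} Take finitely many sets of the form \eqref{eq:set1}, at least one, and $N$ sets of the form \eqref{eq:set2}. We introduce an unknown point $z$, and one auxiliary unknown point $p$ for each of the $N$ sets. We join the unknowns to fixed points and to each other by edges $e$, and attach a function $h_e$ to each edge.

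Each chosen set \eqref{eq:set1} contributes an edge $zq$, with $h_e:=-\Psi_{q,\nu}(z)$. Each chosen set \eqref{eq:set2}, with its own data $y,q,\nu,\tau$ and its own unknown $p$, contributes three edges:
\begin{align}
e=py:\qquad h_e&:=\tau^{-1}\rho^2(p,y)-s(y)\rho(p,y),\label{eq:h1}\\
e=pq:\qquad h_e&:=\tau^{-1}g_p(\log_py,\log_pq)-\Psi_{q,\nu}(p),\label{eq:h2}\\
e=pz:\qquad h_e&:=\tau^{-1}g_p(\log_py,\log_pz)+\rho^2(p,z).\label{eq:h3}
\end{align}
Let $I$ be the set of edges. Let $K$ be the intersection of $C$ with a closed ball containing all the fixed endpoints. Each $h_e$ is lower semicontinuous on $K^{N+1}$, and $\sum_e|h_e|\le L$ there for some constant $L$.

Let $\mu>0$. For a probability vector $\alpha$ on $I$, minimize
\[
\sum_{e\in I}(\alpha_e+\mu)\,\ell_e^2
\]
over $K^{N+1}$, where $\ell_e$ is the distance between the endpoints of $e$. Every unknown is joined to a fixed point, so this function is $2\mu$-convex. It has a unique minimizer $\mathbf z(\alpha)$, which is continuous in $\alpha$ by \eqref{eq:strong}.

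At the minimizer, each unknown is the barycenter of its neighbors with weights $\alpha_e+\mu$. Apply \eqref{eq:Jensen} at $z$ with $\xi=0_z$, and at each $p$ with $\xi=\tau^{-1}\log_py$, and add the resulting inequalities. In this sum, the coefficient of $\alpha_e+\mu$ is at most $-h_e$. For the edges $zq$ and $pq$, this follows from the first inequality in \eqref{eq:Phi}. For $py$, it follows from \eqref{eq:s}. The edge $pz$ contributes at both of its ends, and there we use the second inequality in \eqref{eq:Phi}. Consequently,
\[
\sum_{e\in I}(\alpha_e+\mu)h_e(\mathbf z(\alpha))\le0,\qquad\text{and so}\qquad\sum_{e\in I}\alpha_eh_e(\mathbf z(\alpha))\le\mu L.
\]
By Lemma \ref{lem:KKM}, the closed sets $\{\alpha\mid h_e(\mathbf z(\alpha))\le\mu L\}$ have a common point. Letting $\mu\to0$, we obtain a sequence in $K^{N+1}$ along which $\limsup h_e\le0$ for every $e\in I$.

\smallskip
\emph{Step 3: Proof of the claim.} Along this sequence, $z$ eventually lies in each chosen set \eqref{eq:set1}. Consider a chosen set \eqref{eq:set2}, and put $d:=\tau s(y)$ and $\ell:=\rho(y,q)>2d$. From \eqref{eq:h1}, we get $\limsup\rho(p,y)\le d$. So eventually \eqref{eq:tau} applies and $\rho(p,q)\ge\ell-2d>0$. From \eqref{eq:h2}, \eqref{eq:lower} and \eqref{eq:tau}, we then get
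\[
\limsup\rho(p,q)\le\ell-(1-\eps)d.
\]
With $\theta:=d/\ell$, the inequality \eqref{CN} gives
\[
\limsup\rho^2(p,y^+)\le(1-\theta)d^2+\theta(\ell-d+\eps d)^2-\theta(1-\theta)\ell^2=\theta\eps d\,\left[2(\ell-d)+\eps d\right]\le2\eps d^2.
\]
From \eqref{eq:h3} and \eqref{eq:lower}, we have $\limsup\rho(p,z)\left[(1+\tau)\rho(p,z)-\rho(y,z)\right]\le0$, and therefore
\[
\limsup\left[\rho(p,z)-\frac{\rho(y,z)}{1+\tau}\right]\le0.
\]
By the triangle inequality, $z$ eventually lies in \eqref{eq:set2}. This proves the claim.

\smallskip
\emph{Step 4: Strong convergence.} Let $\mathcal U$ be an ultrafilter on $C$ containing all the sets \eqref{eq:set1} and \eqref{eq:set2}. By \eqref{eq:lower},
\[
\Psi_{q,\nu}(z)\le\rho(z,q)\left[\lambda\norm{\nu}+\rho(x,q)-\rho(z,q)\right],
\]
so the sets \eqref{eq:set1} are bounded. Thus $\phi(y):=\lim_{z\to\mathcal U}\rho(y,z)$ is finite. The function $\phi^2$ is continuous and $2$-convex, so it has a minimizer $y$ on $C$. For this $y$ and any $\eps\in(0,1)$, the sets \eqref{eq:set2} give
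\[
\phi(y)\le\phi(y^+)\le\frac{\phi(y)}{1+\tau}+\sqrt{2\eps}\,\tau s(y).
\]
Hence $\phi(y)\le2\sqrt{2\eps}\,s(y)$. Letting $\eps\to0$, we get $\phi(y)=0$, which means that $\mathcal U$ converges to $y$ in the metric. So $y$ lies in all the closed sets \eqref{eq:set1}. This contradicts $s(y)>0$, and the proof is complete.
\end{proof}

\begin{rmk}
In \cite{Chaipunya}, vector fields may take values in the completions $\hT_pH$. Sections 3 and 4 and the proof of surjectivity above apply to such vector fields without change. Thus, in that setting too, a maximally monotone vector field with closed convex domain on a separable space satisfies the surjectivity condition.
\end{rmk}

A first consequence is the solvability of monotone variational inequalities.

\begin{cor}
In Theorem \ref{thm:main}, suppose that $C$ is bounded. Then there is $z\in C$ with $0_z\in\bar Az$, that is, $g_q(\nu,\log_qz)\le0$ for all $(q,\nu)\in\gr(A)$.
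\end{cor}
\begin{proof}
The resolvent $J_1$ of $\bar A$ maps $C$ into itself, and a nonexpansive self-mapping of a bounded complete $\CAT(0)$ space has a fixed point \cite{Bacak}.
\end{proof}

\subsection{Dense domains and the generation of nonexpansive semigroups}

On a singular space, it is natural to prescribe a vector field only on the regular part, for instance on the open maximal cells of a complex. The next theorem allows this.

\begin{thm}\label{thm:dense}
Suppose that $H$ is proper and has the geodesic extension property. Then every monotone vector field $A$ with dense domain has exactly one maximally monotone extension. This extension has domain $H$ and satisfies the surjectivity condition.
\end{thm}
\begin{proof}
We may assume that $H$ is not a point. Given $p\in H$, choose $(y_n,\eta_n)\in\gr(A)$ with $y_n\to p$. By the geodesic extension property, we can write $\eta_n=t_n\log_{y_n}w_n$ with $\rho(y_n,w_n)=1$. Passing to a subsequence, we have $w_n\to w$. Choose $(q,\nu)\in\gr(A)$ with $\rho(q,w)<\frac12$. For large $n$,
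\[
\frac{t_n}{2}\le t_n\left[1-\rho(w_n,q)\right]\le g_{y_n}(\eta_n,\log_{y_n}q)\le\norm{\nu}\rho(q,y_n),
\]
by \eqref{eq:lower} and monotonicity. So we may also assume that $t_n\to t$. Put $A'p:=\{t\log_pw\}$.

Let $B$ be any maximally monotone extension of $A$. Each $(y_n,\eta_n)$ is monotonically related to all of $\gr(B)$. By lower semicontinuity, so is $(p,t\log_pw)$. Hence $B$ extends $A'$. Thus $A'$ is monotone with domain $H$, and maximality gives $B=\overline{A'}$ in the notation of Theorem \ref{thm:main}. Since $A'$ does not depend on $B$, that theorem gives all the assertions.
\end{proof}

The generation theorem \cite[Theorems 5.2 and 5.3]{CKK} states the following. If $H$ has the geodesic extension property and $B$ is monotone with the surjectivity condition, then the limit
\begin{equation}\label{eq:exp}
S(t)x:=\lim_{k\to\infty}J_{t/k}^kx
\end{equation}
exists for $x\in\overline{\dom B}$, uniformly for bounded $t\ge0$, and it defines a nonexpansive semigroup. Combining this with Theorems \ref{thm:main} and \ref{thm:dense}, we obtain a version with no surjectivity hypothesis.

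\begin{cor}\label{cor:gen}
Suppose that $H$ has the geodesic extension property and that $A$ is a monotone vector field on $H$.
\begin{enumerate}
\item If $H$ is separable and $\dom A$ is nonempty, closed and convex, then the resolvents of $\bar A$ generate a nonexpansive semigroup on $\dom A$ through \eqref{eq:exp}.
\item If $H$ is proper and $\dom A$ is dense, then the resolvents of the unique maximally monotone extension of $A$ generate a nonexpansive semigroup on $H$ through \eqref{eq:exp}.
\end{enumerate}
\end{cor}

\section{Counterexamples}

A single construction shows that the hypotheses above cannot simply be omitted.

\begin{thm}\label{thm:examples}
In each of the following situations, there are a complete $\CAT(0)$ space $H$ with the geodesic extension property and a maximally monotone vector field $B$ on $H$ which does not satisfy the surjectivity condition:
\begin{enumerate}
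\item $H$ is proper.
\item $H$ is separable and $\dom B$ is dense.
\item $\dom B=H$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Y$ be a subset of the Euclidean plane containing the origin $o$. Form $H$ by gluing a ray $R_y$ to the plane at each $y\in Y$, with $y$ as its endpoint. This is a complete $\CAT(0)$ space \cite[Chapter II.11]{BH}, and it has the geodesic extension property. At each point of $R_y$, the upward direction makes the angle $\pi$ with every other direction.

Put $p_\pm:=(\pm4,3)$, and let $Ap_\pm$ consist of the planar vector $(0,-5)$. At every other point of each ray $R_y$, let $A$ consist of the upward vector, of length $3$ if $y=o$ and of length $5$ otherwise.

To check monotonicity, we divide the defining inequality by the distance between the two points. For the pair $p_+,p_-$, both terms vanish. For two upward vectors on the same ray, the terms cancel. For upward vectors on different rays, both terms are negative. Finally, compare $p_\pm$ with an upward vector on $R_y$. If $y\neq o$, the sum is at most $5-5=0$. If $y=o$, it equals
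\[
\tfrac15\langle(0,-5),(\mp4,-3)\rangle-3=0.
\]
Thus $A$ is monotone.

Let $B$ be a maximally monotone extension of $A$, and suppose that it satisfies the surjectivity condition. Put $J:=J_{1/5}$, and let $e\in R_o$ be the point at height $3/5$. By the definition of $A$,
\[
J(\pm4,2)=p_\pm\qquad\text{and}\qquad Je=o.
\]
Let $x:=(0,2)$. Since $J$ is nonexpansive, $Jx$ is within distance $4$ of both $p_+$ and $p_-$. Hence $Jx=(0,3)$, and
\[
3=\rho(Jx,Je)\le\rho(x,e)=2+\tfrac35,
\]
which is absurd. We obtain (i) with $Y=\{o\}$, (ii) with $Y$ countable and dense, and (iii) with $Y$ equal to the whole plane.
\end{proof}

\section*{Conclusions}

For vector fields with closed convex domain, Minty's theorem holds in all separable complete $\CAT(0)$ spaces (Theorem \ref{thm:main}). The geometric reason is that the two-point monotonicity inequality already makes the support functions convex (Theorem \ref{thm:convex}). For such vector fields, the surjectivity condition is therefore no longer an extra hypothesis in the generation of semigroups (Corollary \ref{cor:gen}). The theorem fails without separability, and it fails for unrestricted domains even on a plane with one ray attached (Theorem \ref{thm:examples}).

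The following questions are not settled by these results.
\begin{enumerate}[label=Q\arabic*.]
\item Under the geodesic extension property, the surjectivity condition implies that $\overline{\dom A}$ is convex \cite[Proposition 4.10]{CKK}. Does the converse hold for maximally monotone vector fields when $H$ is also proper? Theorem \ref{thm:dense} is the case $\overline{\dom A}=H$.
\item Does a maximally monotone vector field on a separable space satisfy the surjectivity condition if its domain is convex but not closed?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Bacak} M. Ba\v{c}\'ak. \emph{Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, Berlin, 2014.
\bibitem{BH} M. R. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, Berlin, 1999.
\bibitem{Chaipunya} P. Chaipunya. On an open question about the equivalence of monotone maximality and surjectivity condition in $\CAT(0)$ spaces: Negative and partially positive answers. arXiv:2610.25080, 2026.
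\bibitem{CK} P. Chaipunya and F. Kohsaka. The proximal point method and its two variants for monotone vector fields in Hadamard spaces. arXiv:2605.01354, 2026.
\bibitem{CKK} P. Chaipunya, F. Kohsaka and P. Kumam. Monotone vector fields and generation of nonexpansive semigroups in complete $\CAT(0)$ spaces. arXiv:1906.05984, 2019.
\bibitem{DF} H. Debrunner and P. Flor. Ein Erweiterungssatz f\"ur monotone Mengen. \emph{Arch. Math.}, 15:445--447, 1964.
\bibitem{Jost} J. Jost. Convex functionals and generalized harmonic maps into spaces of non positive curvature. \emph{Comment. Math. Helv.}, 70:659--673, 1995.
\bibitem{Kleiner} B. Kleiner. The local structure of length spaces with curvature bounded above. \emph{Math. Z.}, 231:409--456, 1999.
\bibitem{KKM} B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.}, 14:132--137, 1929.
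\bibitem{Kobayashi} Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. \emph{J. Math. Soc. Japan}, 27:640--665, 1975.
\bibitem{LLM} C. Li, G. L\'opez and V. Mart\'in-M\'arquez. Monotone vector fields and the proximal point algorithm on Hadamard manifolds. \emph{J. Lond. Math. Soc.}, 79:663--683, 2009.
\bibitem{LLMW} C. Li, G. L\'opez, V. Mart\'in-M\'arquez and J.-H. Wang. Resolvents of set-valued monotone vector fields in Hadamard manifolds. \emph{Set-Valued Var. Anal.}, 19:361--383, 2011.
\bibitem{LN} A. Lytchak and K. Nagano. Geodesically complete spaces with an upper curvature bound. \emph{Geom. Funct. Anal.}, 29:295--342, 2019.
\bibitem{Mayer} U. F. Mayer. Gradient flows on nonpositively curved metric spaces and harmonic maps. \emph{Comm. Anal. Geom.}, 6:199--253, 1998.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.
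\bibitem{Pischke} N. Pischke. Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature. arXiv:2609.16439, 2026.
\bibitem{Sturm} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338:357--390, 2003.
\end{thebibliography}

\end{document}
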